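# The Exact Observability Threshold for Risk-Averse Planning in POMDPs with Iterated CVaR

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterated Conditional Value-at-Risk (ICVaR) gives risk-averse POMDP planning a Bellman equation on beliefs, but existing planners with guarantees need time exponential in the horizon. We determine exactly how informative the observations must be for this cost to be avoidable. For risk level $\alpha$, let

$$\kappa_c(\alpha)=\max\{\,y-\alpha x:\ x,y\in[0,1],\ \mathrm{kl}(x\|y)\le\ln(1/\alpha)\,\},$$

where $\mathrm{kl}$ is the binary relative entropy. In $\kappa$-observable POMDPs with $\kappa>\kappa_c(\alpha)$, a near-optimal ICVaR policy can be computed in quasipolynomial time, with no assumption on the dynamics. This running time is optimal, up to the constant in the exponent, under the Exponential Time Hypothesis. For every $\kappa<\kappa_c(\alpha)$, even a crude estimate of the value of a fixed policy is PSPACE-hard to obtain. The same dichotomy holds, with an exact threshold, for every efficiently computable law-invariant coherent risk measure dominated by a CVaR. Filter stability, which underlies the risk-neutral theory, fails inside the tractable region. We prove instead that the filter becomes approximately of bounded rank after logarithmically many steps.

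## 1 Introduction

An autonomous agent in a safety-critical task must guard against rare bad outcomes while sensing its state only through noise. Risk-averse Partially Observable Markov Decision Processes (POMDPs) model both requirements. The designer of such an agent chooses how cautious it should be and how good its sensors should be. This paper shows that these two choices together decide whether the planning problem is tractable.

Conditional Value-at-Risk (CVaR) [Rockafellar and Uryasev, 2000] is the standard coherent measure of tail risk [Artzner et al., 1999]. Applying it at every step gives ICVaR [Hardy and Wirch, 2004], which admits dynamic programming [Ruszczyński, 2010]. Under full observability, ICVaR has been studied in reinforcement learning [Du et al., 2022] and in tree search [Trinh et al., 2026]. Ahmadi et al. [2020] considered dynamic risk measures in POMDPs. Our starting point is the work of Pariente and Indelman [2026a], who introduced online ICVaR policy evaluation and planning on beliefs. Their algorithms with guarantees run in time exponential in the horizon $T$, and their error bounds grow like $\alpha^{-T}$. Their later work avoids this growth in the bounds by changing the objective [Pariente and Indelman, 2026b].

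Some assumption is needed, because risk-neutral planning is already PSPACE-hard [Papadimitriou and Tsitsiklis, 1987]. A standard one is $\kappa$-observability [Even-Dar et al., 2007], which constrains the sensor and leaves the dynamics arbitrary. In the work closest to ours, Golowich et al. [2022] proved that any fixed $\kappa>0$ permits risk-neutral planning in quasipolynomial time. Dobson et al. [2026] study quasipolynomial planning for decodable POMDPs. The argument of Golowich et al. rests on the Bayes filter forgetting its initial condition. ICVaR reweights the observations adversarially, and we will see that this can prevent forgetting altogether.

We make four contributions. First, we identify a critical observability $\kappa_c(\alpha)$ and compute it. Second, above this threshold we give a quasipolynomial ICVaR planner, with a matching conditional lower bound. Third, below the threshold we prove that policy evaluation is PSPACE-hard, although its risk-neutral counterpart takes only $T$ matrix–vector products. Fourth, we prove these results for a general class of coherent risk measures, in which the expectation is the only member without a hard phase. To our knowledge, neither a subexponential algorithm nor a threshold of this kind was previously known for ICVaR planning in observable POMDPs.

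## 2 Preliminaries

### 2.1 Partially Observable Markov Decision Process

We consider finite state, action and observation spaces $X,A,Z$. The model has column-stochastic transition matrices $P_a$, a column-stochastic observation matrix $O$, costs $c(x,a)\in[0,1]$, a discount $\gamma\in(0,1]$, a horizon $T$ and an initial belief $b_0$. We write $c(b,a)\triangleq\sum_x b(x)c(x,a)$.

Throughout, $\|\cdot\|$ is the $\ell_1$ norm and $\mathrm{TV}(p,p')\triangleq\|p-p'\|/2$. The operations $|v|$ and $v^+$ act coordinatewise.

After action $a$ at belief $b$, the next observation has law $OP_ab$. For a history $h=(a_1,z_1,\dots,a_k,z_k)$, define

$$M_h\triangleq \mathrm{diag}(O(z_k|\cdot))P_{a_k}\cdots\mathrm{diag}(O(z_1|\cdot))P_{a_1},\qquad b^h\triangleq\frac{M_hb}{\|M_hb\|}.$$

Thus $b^h$ is the posterior after $h$. The POMDP is **$\kappa$-observable**, for $\kappa\in(0,1]$, if

$$\|Ob-Ob'\|\ge\kappa\|b-b'\|\qquad\text{for all beliefs } b,b'.$$

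For example, a sensor that reports the true state with probability $\kappa$, and otherwise a uniformly random state, is $\kappa$-observable.

### 2.2 Conditional Value at Risk and Coherent Risk Measures

For $\alpha\in(0,1]$,

$$\mathrm{CVaR}_\alpha(Y)\triangleq\min_{w\in\mathbb R}\{w+\mathbb E(Y-w)^+/\alpha\}.$$

We call a functional $\rho$ of finitely valued random variables **regular** if it has the following properties.

- It depends only on the law of its argument.
- It is coherent: monotone, subadditive, positively homogeneous, and $\rho(Y+w)=\rho(Y)+w$ for constants $w$.
- For some $\alpha\in(0,1]$, it satisfies $\mathbb EY\le\rho(Y)\le\mathrm{CVaR}_\alpha(Y)$ for all $Y$.
- On rational inputs, it can be evaluated within $\delta$ in time polynomial in the input length and $1/\delta$.

Examples, with rational parameters, include $\mathrm{CVaR}_\alpha$, mixtures of the mean and CVaR, the coherent expectiles, and the coherent mean–semideviation measures of order one.

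We write $\rho_p(Y)$ for the risk of $Y(z)$ when $z\sim p$. Coherence gives the dual representation [Artzner et al., 1999]

$$\rho_p(Y)=\max_{q\in\mathcal U(p)}\mathbb E_qY,\qquad \mathcal U(p)\triangleq\{q:\mathbb E_qY'\le\rho_p(Y')\text{ for all }Y'\}.\tag{1}$$

Here $p\in\mathcal U(p)$, and every $q\in\mathcal U(p)$ is a distribution with $q\le p/\alpha$. For $\mathrm{CVaR}_\alpha$, the set $\mathcal U(p)$ contains all such distributions. Coherence also gives

$$|\rho(Y)-\rho(Y')|\le\rho(|Y-Y'|)\le\mathbb E|Y-Y'|/\alpha.\tag{2}$$

Applying (2) to an optimal coupling of $p$ and $p'$ yields

$$|\rho_p(Y)-\rho_{p'}(Y)|\le(\max Y-\min Y)\,\mathrm{TV}(p,p')/\alpha.\tag{3}$$

## 3 Problem Formulation

Fix a regular $\rho$. The optimal value functions are defined by $V_T^*=0$ and

$$Q^*_t(b,a)\triangleq c(b,a)+\gamma\,\rho_{OP_ab}\big(z\mapsto V^*_{t+1}(b^{az})\big),\qquad V_t^*(b)\triangleq\min_aQ_t^*(b,a).\tag{4}$$

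The value $V_t^\pi$ of a policy uses $a=\pi_t(b)$ in place of the minimum. For $\rho=\mathrm{CVaR}_\alpha$, this is the ICVaR objective of Pariente and Indelman [2026a].

A **tilted law** from $b$ is a distribution $\mathbb Q$ on histories generated as follows. After a history $h$, an action $a$ and a distribution $q\in\mathcal U(OP_ab^h)$ are chosen as functions of $h$. The next observation is drawn from $q$. Beliefs are always updated with the original model. By (1) and backward induction,

$$V_0^\pi(b_0)=\max_{\mathbb Q}\ \mathbb E_{\mathbb Q}\sum_{t<T}\gamma^tc(b_t,\pi_t(b_t)),\tag{5}$$

where the maximum is over tilted laws whose actions follow $\pi$.

The input to the planning problem is an explicit rational POMDP with $T$ written in unary. Its length is denoted by $N$. We regard $\rho$ and $\kappa$ as fixed, and ask for which pairs the optimal value and a near-optimal policy can be computed efficiently.

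## 4 The Observability Threshold

Suppose the belief predicts observations with law $p$, while a hypothesis of very small posterior weight predicts $p'$. An observation $z$ multiplies that weight by approximately $p'(z)/p(z)$. Since $\mathbb E_p\ln(p'/p)\le0$, a risk-neutral agent can ignore the hypothesis. Under a tilted law, its logarithmic weight can grow at rate $\rho_p(\ln(p'/p))$. This suggests the definition

$$\kappa_c(\rho)\triangleq\sup\big\{\mathrm{TV}(p,p'):\ \rho_p\big(\ln(p'/p)\big)>0\big\}.\tag{6}$$

The supremum is over strictly positive distributions on a common finite set, and $\sup\emptyset=0$.

**Theorem 1.** *For $\rho=\mathrm{CVaR}_\alpha$, the threshold (6) equals*

$$\kappa_c(\alpha)=\max\{y-\alpha x:\ x,y\in[0,1],\ \mathrm{kl}(x\|y)\le\ln(1/\alpha)\},$$

*where $\mathrm{kl}(x\|y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}$. As $\alpha\to1$, we have $\kappa_c(\alpha)\sim\sqrt{(1-\alpha)/2}$. Every regular $\rho$ other than the expectation has $0<\kappa_c(\rho)<1$.*

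*Proof.* See Appendix A.1. ∎

| $\alpha$ | 1 | 0.99 | 0.9 | 0.5 | 0.1 |
|---|---|---|---|---|---|
| $\kappa_c(\alpha)$ | 0 | 0.08 | 0.27 | 0.69 | 0.95 |

*Table 1: The critical observability for ICVaR, to two decimals.*

## 5 ICVaR Planning on a Low-Rank Belief Set

Our planner combines a short exact lookahead with a table of values on a finite belief set $\mathcal N$. It therefore belongs to the family of point-based methods [Pineau et al., 2003; Hsu et al., 2007]. The set $\mathcal N$ discretizes the subspaces spanned by a few columns of the matrices $M_h$. The parameters are a lookahead depth $L$, a rank bound $d$ and a resolution $\eta\le1/4$.

**Algorithm 1: Belief Set Construction**

1. Set $\mathcal N\gets\{b_0\}$.
2. For each $h\in(A\times Z)^L$ and each matrix $F$ consisting of $k$ linearly independent columns of $M_h$, with $1\le k<d$:
   - Choose $k$ rows $I$ that maximize $|\det F_I|$, and set $E\gets FF_I^{-1}$.
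   - For each $y\in\big(\tfrac{\eta}{d|X|}\mathbb Z\cap[-2,2]\big)^k$ with $(Ey)^+\ne0$, add $(Ey)^+/\|(Ey)^+\|$ to $\mathcal N$.

Let $\Pi b$ denote a point of $\mathcal N$ nearest to $b$.

**Algorithm 2: Low-Rank Planning**

- **EstimateV**$(b,t,\ell)$
  1. If $t=T$, return $0$.
  2. If $\ell=0$, return the table entry $\tilde V_t(\Pi b)$.
  3. Return $\min_a$ EstimateQ$(b,a,t,\ell)$.
- **EstimateQ**$(b,a,t,\ell)$
  1. Set $p\gets OP_ab$.
  2. For each $z$ with $p(z)>0$, set $Y(z)\gets$ EstimateV$(b^{az},t+1,\ell-1)$.
  3. Return $c(b,a)+\gamma\rho_p(Y)$.
- **Preprocessing.** For $t=T-1,\dots,0$ and each $b\in\mathcal N$, set $\tilde V_t(b)\gets$ EstimateV$(b,t,L)$.
- **Execution.** At time $t$ and belief $b$, play an action $\hat\pi_t(b)$ minimizing $\hat Q_t(b,a)\triangleq$ EstimateQ$(b,a,t,L)$.

## 6 Performance Guarantees

### 6.1 Planning Above the Threshold

The planner relies on two structural properties. The value is stable under perturbations of the belief, and posteriors lie near the subspaces used in Algorithm 1.

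**Theorem 2.** *Let $\rho$ be regular and $\kappa>\kappa_c(\rho)$. There are constants $s,\beta\in(0,1)$, $K\ge1$ and $d\in\mathbb N$, depending only on $\rho$ and $\kappa$, such that the following hold in every $\kappa$-observable POMDP.*

*(a) For all $t$ and all beliefs $b,b'$,*

$$|V_t^*(b)-V_t^*(b')|\le\frac{2KT^2}{\alpha}\,\|b-b'\|^s.$$

*(b) Let $h$ be a history of length $L$ drawn from any tilted law from any belief $b$, and let $\eta\in(0,1)$. With probability at least*

$$1-K|X|^d(d/\eta)^s\beta^L,$$

*the posterior $b^h$ is within distance $\eta$ of the span of fewer than $d$ columns of $M_h$.*

*Proof sketch.* We split a perturbation of $b$ into a part bounded by a multiple of $b$ and a remainder. Filtering never increases that multiple. For an optimal split, the remainder is almost singular with respect to $b$. Observability and (6) then force it to shrink under every tilted law, which gives (a).

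For (b), every subspace of sufficiently large constant dimension contains a direction with a substantial remainder. Consequently, filtering contracts $d$-dimensional volumes exponentially, even if it fails to contract some individual directions. The full proof is in Appendices A.2–A.4. ∎

**Theorem 3.** *Let $\rho$ be regular and $\kappa>\kappa_c(\rho)$. For every $\kappa$-observable POMDP and $\varepsilon\in(0,1/2)$, Algorithms 1 and 2 with suitable parameters satisfy*

$$|\hat Q_t(b,a)-Q_t^*(b,a)|\le\frac{\varepsilon}{2T},\qquad V_t^{\hat\pi}(b)\le V_t^*(b)+\varepsilon$$

*for all $t,b,a$. Preprocessing and executing an episode take deterministic time*

$$(|A||Z|)^{O(\log(|X|T/\varepsilon))}\,\mathrm{poly}(N,1/\varepsilon),$$

*where the implicit constants depend only on $\rho$ and $\kappa$.*

*Proof.* See Appendix A.5. ∎

### 6.2 Lower Bounds

Below the threshold, the problem is hard even when there is only one policy.

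**Theorem 4.** *Let $\rho$ be regular, $0<\kappa<\kappa_c(\rho)$ and $\varepsilon\in(0,1/2)$. For $\kappa$-observable POMDPs with a single action, costs in $\{0,1\}$ and $\gamma=1$, it is PSPACE-hard to distinguish*

$$V_0^*(b_0)\le\varepsilon T\qquad\text{from}\qquad V_0^*(b_0)\ge(1-\varepsilon)T.$$

*This holds even if all nonzero probabilities in the input are at least $1/\mathrm{poly}(N)$.*

*Proof sketch.* In a first phase, the observations spell out an interactive proof for a quantified Boolean formula. The maximizer in (5) acts as the prover. It can send bits by biasing long blocks of coins, but has little control over a challenge drawn from a large alphabet in one step. An exponentially small part of the belief checks the proof and moves to a costly state if the proof is accepted.

In a second phase, a pair $p,p'$ from (6) lets the maximizer amplify that mass to nearly one. If the proof was rejected, the mass is zero and cannot be amplified. The full proof is in Appendix A.6. ∎

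Depth-first evaluation of (4), with rounded values, uses polynomial space. The problem in Theorem 4 is therefore PSPACE-complete.

The last theorem transfers the lower bound of Golowich et al. [2022] to risk-averse objectives. It assumes the Exponential Time Hypothesis (ETH), under which 3-SAT on $n$ variables has no $2^{o(n)}$-time algorithm [Impagliazzo and Paturi, 2001].

**Theorem 5.** *Let $\rho$ be regular and $\kappa<1$. Under ETH, no algorithm estimates $V_0^*(b_0)$ within $1/3$ for all $\kappa$-observable POMDPs in time $N^{o(\log N)}$.*

*Proof.* See Appendix A.7. ∎

### 6.3 Remarks

At constant additive accuracy, the complexity is thus $N^{\Theta(\log N)}$ for $\kappa_c<\kappa<1$, assuming ETH, and the problem is PSPACE-complete for $\kappa<\kappa_c$. A weak sensor supports risk aversion up to $1-\alpha\approx2\kappa^2$. At $\alpha=0.1$, the level used in the experiments of Pariente and Indelman [2026a], the threshold is about $0.95$.

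**Forgetting fails in the tractable region.** Take $\alpha=0.1$ and two states that swap at every step. The first state raises an alarm with probability $0.99$, and the second never does. Then $\kappa=0.99>\kappa_c(0.1)$.

Silence maps the odds $o$ of the first state to $0.01/o$. At the fixed point $o=0.1$, silence has probability exactly $0.1$, so permanent silence is a tilted law. Under this law, a filter started from the uniform belief alternates between odds $1$ and $0.01$ forever. Hence belief contraction does not hold throughout the range of Theorem 3.

**Stability has the same threshold.** For $\kappa<\kappa_c$, the second phase in Appendix A.6 is a two-state model in which beliefs at distance $e^{-\Omega(T)}$ have values differing by $\Omega(T)$. No bound of the form in Theorem 2(a) can hold there.

**Scope.** The results concern finite, explicitly given models, and we do not settle the boundary case $\kappa=\kappa_c$. The lower bounds use $\gamma=1$, since a fixed $\gamma<1$ truncates the effective horizon. The constants in our proof of Theorem 3 are very large, so the theorem classifies complexity and is not a claim of practical speed.

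## 7 Conclusions

We have determined the sensor quality that separates quasipolynomial from PSPACE-complete risk-averse planning in POMDPs. The boundary is the point at which the risk measure can give an improbable hypothesis a positive logarithmic growth rate. On one side, filtering compresses beliefs to bounded rank and the value function is stable. On the other, exponentially small parts of the belief can determine the value.

Natural next questions are the complexity at the threshold, the best dependence on $\kappa-\kappa_c$, and whether particle-based planners can exploit the low-rank structure.

## A Proofs

We repeatedly use the following consequence of the triangle inequality. If $\|v\|=1$ and $w\neq0$, then

$$\big\|w/\|w\|-v\big\|\le2\|w-v\|.\tag{7}$$

### A.1 Proof of Theorem 1

For $\alpha=1$, both quantities are zero by Jensen's inequality. Assume $\alpha<1$. The maximum in the statement is attained because its feasible set is compact.

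**Upper bound.** Suppose $\rho_p(\ln(p'/p))>0$. By (1), some $q\le p/\alpha$ satisfies

$$\mathrm{KL}(q\|p')<\mathrm{KL}(q\|p)\le\ln(1/\alpha).$$

Let $S=\{z:p'(z)>p(z)\}$, $x=q(S)$ and $y=p'(S)$. Data processing gives $\mathrm{kl}(x\|y)\le\ln(1/\alpha)$. Moreover, $\mathrm{TV}(p,p')=y-p(S)\le y-\alpha x$.

**Lower bound.** Take a feasible pair and move it slightly towards $(1/2,1/2)$. By convexity of $\mathrm{kl}$, the new pair has $x,y\in(0,1)$ and $\mathrm{kl}(x\|y)<\ln(1/\alpha)$. Put

$$p=(\alpha x,\ \alpha(1-x),\ 1-\alpha),\qquad p'=((1-\zeta)y,\ (1-\zeta)(1-y),\ \zeta).$$

The distribution $q=(x,1-x,0)$ satisfies $q\le p/\alpha$. For small $\zeta>0$,

$$\mathbb E_q\ln(p'/p)=\ln\frac{1-\zeta}{\alpha}-\mathrm{kl}(x\|y)>0.$$

Also $\mathrm{TV}(p,p')\ge(1-\zeta)y-\alpha x$. Letting both perturbations vanish proves the formula.

**Remaining claims.** The choice $x=1/2$ and Pinsker's inequality give, respectively, the two bounds

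$$\frac{1-\alpha+\sqrt{1-\alpha^2}}2\le\kappa_c(\alpha)\le1-\alpha+\sqrt{\tfrac12\ln(1/\alpha)}.$$

These imply the asymptotics. Since $(x,y)=(0,1)$ is infeasible, every regular $\rho$ has $\kappa_c(\rho)\le\kappa_c(\alpha)<1$.

If $\rho$ is not the expectation, there are a strictly positive $p$ and a $Y$ with $\mathbb E_pY=0<\rho_p(Y)$. For small $t>0$, the distribution $p'=p(1+tY)$ has $\rho_p(\ln(p'/p))\ge t\rho_p(Y)-O(t^2)>0$. Hence $\kappa_c(\rho)>0$. ∎

### A.2 One-Step Estimates

In Appendices A.2–A.5, we fix $\kappa>\kappa_c(\rho)$ and put $\theta=(\kappa-\kappa_c(\rho))/4$.

**Lemma 1.** *There are $s,\lambda\in(0,1)$ such that $\rho_p\big((p'/p)^s\big)\le\lambda$ for all distributions $p,p'$ on a finite set with $\mathrm{TV}(p,p')>\kappa-\theta$.*

*Proof.* Suppose first that $p,p'$ are strictly positive. Define

$$p_1=(1-\theta)p'+\theta p,\qquad B=\sum_z\sqrt{p(z)p_1(z)},\qquad p_2=(1-\theta)p_1+\theta\sqrt{pp_1}/B.$$

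Each mixing step moves the distribution by at most $\theta$ in total variation. Thus $\mathrm{TV}(p,p_1)\ge\kappa/2$ and $\mathrm{TV}(p,p_2)>\kappa_c(\rho)$. The first bound gives

$$B\le\sqrt{1-\mathrm{TV}(p,p_1)^2}\le e^{-\kappa^2/8}.$$

The second bound and (6) give $\rho_p(\ln(p_2/p))\le0$.

Let $\Lambda=p_1/p$ and $g=\theta\kappa^2/8$. By concavity of the logarithm,

$$\ln(p_2/p)\ge(1-\theta/2)\ln\Lambda+g.$$

It follows that $\rho_p(\ln\Lambda)\le-g$.

We have $\Lambda\ge\theta$, and $(\ln\Lambda)^2\le3\sqrt\Lambda$ wherever $\Lambda\ge1$. For $0<r\le1/2$, Taylor's theorem therefore yields

$$\Lambda^r\le1+r\ln\Lambda+\tfrac{r^2}2\big((\ln\theta)^2+3\Lambda\big).$$

Take $r=g/((\ln\theta)^2+3/\alpha)$. Coherence and $\rho_p(\Lambda)\le1/\alpha$ give

$$\rho_p(\Lambda^r)\le1-rg/2\triangleq\lambda.$$

The weighted AM–GM inequality gives $(p'/p)^{1-\theta}\le\Lambda$, so the claim holds with $s=(1-\theta)r$.

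For general $p,p'$, choose strictly positive $p_n\to p$ and $p_n'\to p'$. For large $n$, monotonicity gives $\rho_{p_n}\big((p'_n/p_n)^s\mathbf 1_{\{p>0\}}\big)\le\lambda$. Pass to the limit using (2) and (3). ∎

Choose $K>1$ with $\kappa(1-1/K)^{1/s}>\kappa-\theta$, and let $C=K^{1/s}$. For a belief $b$ and $v\in\mathbb R^X$, define

$$\phi_b(v)\triangleq\min_{u\ge0}\big\{u^s+K\|(|v|-ub)^+\|^s\big\}.$$

This is a variant of Peetre's $K$-functional from interpolation theory [Bergh and Löfström, 1976]. It is continuous in $v$ and homogeneous of degree $s$. Using $\|v\|\le u+\|(|v|-ub)^+\|$ for the lower bound and $u=0$ for the upper bound, we get

$$\|v\|^s\le\phi_b(v)\le K\|v\|^s.\tag{8}$$

In particular, every minimizer has $u\le C\|v\|$. Since $(|P_av|-uP_ab)^+\le P_a(|v|-ub)^+$, transitions do not increase $\phi$:

$$\phi_{P_ab}(P_av)\le\phi_b(v).\tag{9}$$

For $v\ne0$, let

$$\tau_b(v)\triangleq\big\|\big(|v|/\|v\|-Cb\big)^+\big\|.$$

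**Lemma 2.** *Let $b$ be a belief, $p=Ob$, and $D_z=\mathrm{diag}(O(z|\cdot))/p(z)$ for $p(z)>0$. For every $v\ne0$ and $q\in\mathcal U(p)$,*

$$\mathbb E_{z\sim q}\,\phi_{D_zb}(D_zv)\le\big(1-(1-\lambda)\tau_b(v)^s\big)\,\phi_b(v).$$

*Proof.* Let $u$ attain $\phi_b(v)$, and let $w=(|v|-ub)^+$. Since $u\le C\|v\|$, we have $\|w\|\ge\tau_b(v)\|v\|$. Using the same $u$ after the observation gives

$$\phi_{D_zb}(D_zv)\le u^s+K\|D_zw\|^s.\tag{10}$$

If $w=0$, then $\tau_b(v)=0$ and the claim follows.

Otherwise, let $\mu=w/\|w\|$. Replacing $u$ by $u+\|w\|$ leaves the remainder $\|w\|(\mu-b)^+$. Optimality of $u$ and subadditivity of $t\mapsto t^s$ imply

$$u^s+K\|w\|^s\le u^s+\|w\|^s+K\|w\|^s\,\mathrm{TV}(\mu,b)^s.$$

Hence $\mathrm{TV}(\mu,b)\ge(1-1/K)^{1/s}$. Observability gives $\mathrm{TV}(O\mu,p)>\kappa-\theta$.

Now $\|D_zw\|=\|w\|\,(O\mu)(z)/p(z)$. By Lemma 1, the expectation of (10) is at most $\phi_b(v)-(1-\lambda)K\|w\|^s$. Finally, (8) gives $K\|w\|^s\ge\tau_b(v)^s\phi_b(v)$. ∎

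### A.3 Volume Contraction

Put $d=\lceil(2C+2)^2\rceil$ and $\xi=5^{-d}$. The next lemma is a robust form of the classical dimension argument for subspaces on which the $L^1$ and $L^\infty$ norms are comparable [Grothendieck, 1954].

**Lemma 3.** *For every belief $b$, every $d$-dimensional subspace $W\subseteq\mathbb R^X$ contains a unit vector $v$ with $\tau_b(v)\ge\xi$.*

*Proof.* Let $m(x)=\max\{|v(x)|:v\in W,\ \|v\|\le1\}$. Equip $W$ with the inner product

$$\langle v,w\rangle=\sum_{x:\,m(x)>0}v(x)w(x)/m(x).$$

Cauchy–Schwarz gives $\|v\|^2\le\|m\|\langle v,v\rangle$. For an orthonormal basis $v_1,\dots,v_d$, it follows that

$$\sum_iv_i(x)^2=\max_{\langle v,v\rangle=1}v(x)^2\le m(x)^2\|m\|.$$

Dividing by $m(x)$ and summing over $x$ with $m(x)>0$ gives $d\le\|m\|^2$.

Let $S$ be a $1/2$-net of the $\ell_1$ unit sphere of $W$ with $|S|\le5^d$. Then $m(x)\le\max_{v\in S}|v(x)|+m(x)/2$, so

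$$m(x)\le2Cb(x)+2\sum_{v\in S}(|v(x)|-Cb(x))^+.$$

Summing over $x$ gives $2C+2\le\|m\|\le2C+2\sum_{v\in S}\tau_b(v)$. Some $v\in S$ therefore has $\tau_b(v)\ge5^{-d}$. ∎

For a matrix $F\in\mathbb R^{X\times d}$, define

$$\Psi_b(F)\triangleq\mathrm{vol}\{y\in\mathbb R^d:\phi_b(Fy)\le1\}^{-s/d}.$$

By (8), the volume is infinite exactly when $F$ has rank below $d$. In that case $\Psi_b(F)=0$. By (9),

$$\Psi_{P_ab}(P_aF)\le\Psi_b(F).\tag{11}$$

**Lemma 4.** *Let $\beta=1-(1-\lambda)(\xi/2)^s(\xi/(8C))^d$. In the notation of Lemma 2,*

$$\mathbb E_{z\sim q}\Psi_{D_zb}(D_zF)\le\beta\,\Psi_b(F).$$

*Proof.* If $F$ has rank below $d$, both sides vanish. Otherwise, let

$$\mathcal B=\{y:\phi_b(Fy)\le1\},\qquad\mathcal B_z=\{y:\phi_{D_zb}(D_zFy)\le1\}.$$

Draw $y$ uniformly from $\mathcal B$, and put $R_z(y)=\phi_{D_zb}(D_zFy)/\phi_b(Fy)$. In the direction of $y$, the radius of $\mathcal B_z$ is $R_z(y)^{-1/s}$ times the radius of $\mathcal B$. Polar integration and Jensen's inequality give

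$$\frac{\mathrm{vol}\,\mathcal B_z}{\mathrm{vol}\,\mathcal B}=\mathbb E_y\big[R_z(y)^{-d/s}\big]\ge\big(\mathbb E_yR_z(y)\big)^{-d/s},$$

with infinite values allowed. Thus $\Psi_{D_zb}(D_zF)\le\Psi_b(F)\,\mathbb E_yR_z(y)$. Averaging over $z$ and applying Lemma 2 yields

$$\mathbb E_q\Psi_{D_zb}(D_zF)\le\Psi_b(F)\big(1-(1-\lambda)\mathbb E_y[\tau_b(Fy)^s]\big).\tag{12}$$

Let $\mathcal D=\{y:\|Fy\|\le1\}$. By (8), $C^{-1}\mathcal D\subseteq\mathcal B\subseteq\mathcal D$. Lemma 3 provides $y_0$ with $\|Fy_0\|=1$ and $\tau_b(Fy_0)\ge\xi$. The set

$$\tfrac1{2C}\big(y_0+\tfrac\xi4\mathcal D\big)$$

lies in $\mathcal B$ and occupies at least a fraction $(\xi/(8C))^d$ of its volume. For $y$ in this set, (7) shows that $Fy/\|Fy\|$ is within $\xi/2$ of $Fy_0$. Since $\tau_b$ is 1-Lipschitz on unit vectors, $\tau_b(Fy)\ge\xi/2$. Substituting into (12) finishes the proof. ∎

### A.4 Proof of Theorem 2

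Fix the starting belief $b$, and put $G_h=M_h/\|M_hb\|$. This matrix is the product of the transition matrices and normalized observation matrices along $h$, and $G_hb=b^h$. Iterate (9) with Lemma 2, and (11) with Lemma 4. For every tilted law on histories of length $k$, we obtain

$$\mathbb E_{\mathbb Q}\|G_hv\|^s\le K\|v\|^s,\qquad\mathbb E_{\mathbb Q}\Psi_{b^h}(G_hF)\le\beta^k\Psi_b(F).\tag{13}$$

**Part (a).** Run filters $b_k,b_k'$ from $b,b'$ along a common history. Whenever an observation is impossible for a filter, define its update to be an arbitrary belief. Let $\Delta_k=V^*_{t+k}(b_k)-V^*_{t+k}(b_k')$.

At each step, choose an action that is optimal for $b_k'$. Then choose the distribution $q$ that attains (1) in the backup of that action at $b_k$. These choices define a tilted law from $b$. Values lie in $[0,T]$, so (1) and (3) give

$$\Delta_k\le(1+T/\alpha)\,\mathrm{TV}(b_k,b_k')+\gamma\,\mathbb E_q\Delta_{k+1}.$$

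We also have

$$\mathrm{TV}(b_k,b_k')\le\min\{1,\|G_h(b'-b)\|\}\le\|G_h(b'-b)\|^s.$$

Indeed, if $G_hb'\ne0$, the first inequality follows from (7). If $G_hb'=0$, then $\|G_h(b'-b)\|=1$.

Unrolling the recursion and using (13) gives $\Delta_0\le(2KT^2/\alpha)\|b-b'\|^s$. Exchanging $b$ and $b'$ proves (a).

**Part (b).** Select columns of $G_h$ greedily, requiring each to be at distance greater than $\eta$ from the span of those already selected. Suppose the process stops with fewer than $d$ columns. Then every column is within $\eta$ of their span, and so is the convex combination $b^h=G_hb$. It remains to bound the probability of selecting $d$ columns.

Fix distinct states $x_1,\dots,x_d$, and let $F$ have the corresponding coordinate vectors as columns. By (8), $\{y:\phi_b(Fy)\le1\}$ contains the cube $[-1/(Cd),1/(Cd)]^d$. Hence

$$\Psi_b(F)\le K(d/2)^s.$$

Suppose these states are selected in this order. If $y,y'$ belong to $\{y:\|G_hFy\|\le1\}$ and agree in coordinates $i+1,\dots,d$, then

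$$\eta|y_i-y_i'|\le\|G_hF(y-y')\|\le2.$$

By Fubini's theorem, this set has volume at most $(2/\eta)^d$. By (8), $\Psi_{b^h}(G_hF)\ge(\eta/2)^s$.

Markov's inequality and (13) bound the probability of this event by $K(d/\eta)^s\beta^L$. A union bound over at most $|X|^d$ tuples proves (b). ∎

### A.5 Proof of Theorem 3

**Covering.** Suppose the event in Theorem 2(b) holds. Then $\|b^h-w\|\le\eta$ for some $w$ in the column space of a matrix $F$ considered by Algorithm 1. By Cramer's rule and maximality of $|\det F_I|$, the entries of $E=FF_I^{-1}$ lie in $[-1,1]$.

We have $w=Ew_I$, and the coordinates of $w_I$ lie in $[-2,2]$. Rounding them towards zero gives a grid point $y$ with $\|Ey-w\|\le\eta$. Thus $\|(Ey)^+-b^h\|\le2\eta<1$, and (7) yields

$$\|\Pi b^h-b^h\|\le4\eta.$$

**Estimation error.** Assume first that backups are exact, and let $e_t=\sup_{b,a}|\hat Q_t(b,a)-Q_t^*(b,a)|$. If $t+L\ge T$, then $e_t=0$.

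Otherwise, $\hat Q_t$ and $Q_t^*$ are computed on the same tree with different leaf values. Apply (1), (2) and $|\min f-\min g|\le\max|f-g|$ at each level. The error at the root is then at most the largest expected absolute leaf error under a tilted law. Hence

$$
\begin{aligned}
e_t&\le e_{t+L}+\sup_{b,\mathbb Q}\mathbb E_{\mathbb Q}\big|V^*_{t+L}(\Pi b^h)-V^*_{t+L}(b^h)\big|\\
&\le e_{t+L}+\frac{2KT^2}\alpha(4\eta)^s+TK|X|^d(d/\eta)^s\beta^L,
\end{aligned}
$$

where the second line uses both parts of Theorem 2.

Choose a rational $\eta=(\varepsilon/T)^{\Theta(1)}$, and then $L=O(\log(|X|T/\varepsilon))$, so that each of the last two terms is at most $\varepsilon/(6T^2)$. Evaluate every backup to accuracy $\varepsilon/(6T^2)$. Backups are nonexpansive in the supremum norm, so these numerical errors add up to at most $\varepsilon/(6T)$. Altogether, $e_t\le\varepsilon/(2T)$.

**Policy loss.** The greedy action satisfies $Q_t^*(b,\hat\pi_t(b))\le V_t^*(b)+\varepsilon/T$. Monotonicity and translation equivariance of $\rho$ give, by backward induction,

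$$V_t^{\hat\pi}\le V_t^*+(T-t)\varepsilon/T.$$

**Running time.** Since $d$ is constant, $|\mathcal N|\le(|A||Z|)^L\,\mathrm{poly}(|X|/\eta)$. There are $T|\mathcal N|$ table entries. Each lookahead has at most $(|A||Z|)^L$ leaves, and each leaf requires one scan of $\mathcal N$. All beliefs involved are rational vectors of polynomial bit length. Multiplying these bounds proves the claim. ∎

### A.6 Proof of Theorem 4

We reduce from deciding the truth of a quantified Boolean formula $\Phi$. We use the following properties of the protocol of Shamir [1992], in the version of Shen [1992].

> There are $k,D\le\mathrm{poly}(|\Phi|)$ such that, for every prime field $\mathbb F$ with $|\mathbb F|>D$, there is a $k$-round protocol as follows. In each round, the prover sends a fixed-length bit string encoding a polynomial of degree at most $D$, and receives a challenge in $\mathbb F$. Acceptance of the transcript is decidable in time $\mathrm{poly}(|\Phi|,\log|\mathbb F|)$.
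>
> If $\Phi$ is true, some prover strategy is accepted for all challenges. If $\Phi$ is false, each partial transcript ending in a prover message has at most $D$ *lucky* challenges, and every accepted transcript contains a lucky challenge.

The lucky challenges are the points at which an incorrect polynomial sent by the prover agrees with the correct one.

**Step 1: Constants.** By (6) and the continuity bounds (2) and (3), there are rational, strictly positive distributions $p,p'$ on a fixed set $Z_0$ with

$$\kappa_1\triangleq\mathrm{TV}(p,p')>\kappa,\qquad g\triangleq\rho_p(\ell)>0,\qquad\text{where }\ell=\ln(p'/p).$$

Since $\mathbb E_p\ell\le0$, the set $\mathcal U(p)$ contains some $q\ne p$. Choose $z^*$ with $q(z^*)>p(z^*)$, and put $\omega=p(z^*)$. By law invariance, a Bernoulli$(\omega)$ variable has risk at least $\omega+3\delta$ for some rational $\delta>0$. Fix a rational $\zeta>0$ with

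$$\zeta\le\min\{(\kappa_1-\kappa)/2,\ \alpha\delta,\ \alpha\varepsilon/8\}.$$

None of these constants depends on $\Phi$.

**Step 2: Encoding proofs as words.** The Cook–Levin reduction gives a 3-CNF formula $\Gamma$ with $r=\mathrm{poly}(|\Phi|,\log|\mathbb F|)$ clauses. Its variables $u_i$ are the transcript bits and some auxiliary bits. A transcript is accepted exactly when it extends to a satisfying assignment of $\Gamma$. Let $i(j)$ index the variable in the $j$th literal occurrence, for $1\le j\le3r$.

Choose a prime of polynomial magnitude such that

$$|\mathbb F|\ge2(kD+3r)/(\alpha\varepsilon).\tag{14}$$

This is possible because $r$ depends only polylogarithmically on $|\mathbb F|$.

Words are made of *field symbols*, with reference law uniform on $\mathbb F$, and *coin symbols*, with reference law Bernoulli$(\omega)$. A *block* of $R$ coin symbols encodes the bit $1$ if it contains at least $(\omega+\delta)R$ ones, and encodes $0$ otherwise. A word lists, in order:

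1. the transcript, with one block per prover bit and one field symbol per challenge;
2. the auxiliary bits, one block each;
3. claimed values $e_1,\dots,e_{3r}$ of the variables in the literal occurrences, one block each;
4. a final field symbol $f$.

Choose $R$ logarithmic in the number of blocks, so that this number times $e^{-2\delta^2R}$ is at most $\varepsilon/4$. Let $m$ be the length of the word, and let $\nu_t$ be the reference law at position $t$.

Call a word *valid* if the claimed values satisfy every clause and

$$\sum_{j=1}^{3r}(e_j-u_{i(j)})f^j=0\quad\text{in }\mathbb F.\tag{15}$$

We check validity by fingerprinting, in the spirit of one-way interactive proofs [Condon, 1993]. Use a layered deterministic automaton with one start state for each guess $f'\in\mathbb F$. It stores the guess, a counter for the current block, flags for the clause checks, and the running sum (15) evaluated at $f'$. Each decoded bit or challenge contributes a term determined by its value, its position and $f'$.

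The automaton has polynomial size and can be built in polynomial time. The run from $f'$ accepts exactly when $f'=f$ and the word is valid.

**Step 3: The POMDP.** There are three kinds of states:

- main states $(t,\sigma)$, where $0\le t\le m$ and $\sigma$ is a symbol for position $t$, with a dummy symbol at $t=0$;
- shadow states $(t,\sigma,y)$, where $y$ is an automaton state in layer $t$;
- two absorbing states, *good* and *bad*.

The bad state costs $1$ and all others cost $0$. The initial belief puts mass $1-\zeta$ on the main state of layer $0$, and mass $\zeta/|\mathbb F|$ on each shadow start state.

From layer $t<m$, the next symbol is drawn from $\nu_{t+1}$. Main states remain main. Shadow states remain shadow and advance the automaton on the new symbol. From layer $m$, accepting shadow states move to bad, and all other states move to good.

A main state emits its own name, which we call a *public* observation. A shadow state $(t,\sigma,y)$ emits the public observation $(t,\sigma)$ with probability $\zeta$. Otherwise it emits its own name, which we call a *private* observation. Good and bad emit from $p$ and $p'$, respectively, on the separate alphabet $Z_0$.

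All nonzero probabilities are at least inverse polynomial. The horizon is chosen in Step 7.

**Step 4: Observability.** Write a zero-sum vector as $v=(w,v_g,v_b)$, where $w$ is its part on the main and shadow states. Put $e=v_g+v_b$, so that $|e|\le\|w\|$.

On the main and shadow states, each column of $O$ is within $2\zeta$ of the corresponding identity column. Their contribution to $\|Ov\|$ is therefore at least $(1-2\zeta)\|w\|$. The remaining contribution satisfies

$$\|v_gp+v_bp'\|\ge\kappa_1(|v_g|+|v_b|)-(1-\kappa_1)|e|.$$

This is immediate if $v_gv_b\ge0$. Otherwise, assume by symmetry that $|v_g|\ge|v_b|$, and use

$$v_gp+v_bp'=v_g(p-p')+ep',\qquad 2|v_g|=|v_g|+|v_b|+|e|.$$

Adding the two contributions gives $\|Ov\|\ge(\kappa_1-2\zeta)\|v\|\ge\kappa\|v\|$.

**Step 5: Beliefs in the first phase.** After $t$ public observations, the posterior is proportional to weight $1-\zeta$ on one main state and weight $\zeta^{t+1}/|\mathbb F|$ on each automaton run.

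Given that the first $t-1$ observations were public, observation $t$ is therefore private with probability at most $\zeta^t$. Conditional on being public, its symbol has law $\nu_t$. Since $q\le p/\alpha$ in (1), every tilted law has the following two properties.

- A private observation occurs with total probability at most $\sum_{t\ge1}\zeta^t/\alpha\le\varepsilon/4$.
- After any public history, each public field symbol has conditional probability at most $1/(\alpha|\mathbb F|)$.

**Step 6: $\Phi$ is false.** Consider a valid word with no lucky challenge. Its transcript is rejected, so the bits $u_i$ do not satisfy $\Gamma$. The claimed values satisfy every clause, so $e_j\ne u_{i(j)}$ for some $j$.

The polynomial in (15) is therefore nonzero. It has degree at most $3r$ and is determined before $f$ is drawn. By Step 5 and (14), under any tilted law, the first $m$ observations are public and form a valid word with probability at most

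$$\frac{kD+3r}{\alpha|\mathbb F|}\le\varepsilon/2.$$

After a public invalid word, the posterior mass of bad is zero forever. By (5), $V_0^*(b_0)\le(\varepsilon/4+\varepsilon/2)T\le\varepsilon T$.

**Step 7: $\Phi$ is true.** We construct a tilted law. It aims to send the honest prover's messages, then satisfying auxiliary bits, then the correct claimed values. At field symbols, and after any private observation, it uses the untilted predictive law.

To send $0$, it also uses the untilted law, which gives a public one with probability at most $\omega$. To send $1$, it maximizes the probability of a public one. By (3) and Step 5, this probability is at least

$$\omega+3\delta-\zeta/\alpha\ge\omega+2\delta.$$

By the Azuma–Hoeffding inequality, the probability that a given block is completed without a private observation and is decoded incorrectly is at most $e^{-2\delta^2R}$. The honest prover succeeds for all challenges. Hence, with probability at least $1-\varepsilon/2$, the first phase produces a public valid word. On this event, the second phase starts with odds of bad against good at least $\zeta^{m+1}/|\mathbb F|$.

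In the second phase, observation $z$ adds $\ell(z)$ to the log odds. The predictive law is a mixture $\bar p$ of $p$ and $p'$. For every threshold $y$,

$$p'(\ell\ge y)\ge p(\ell\ge y).$$

For $y\ge0$ this holds termwise, and for $y<0$ it follows by passing to the complement. Thus $\ell$ is stochastically larger under $\bar p$ than under $p$. Law invariance and monotonicity, applied to the quantile coupling, give $\rho_{\bar p}(\ell)\ge g$.

At each step, choose the distribution attaining $\rho_{\bar p}(\ell)$. The log odds then have bounded increments with conditional mean at least $g$. By the Azuma–Hoeffding inequality, they increase by at least $gn/2$ in $n$ steps, except with probability $e^{-\Omega(n)}$.

There is therefore an $n_0=O(m+\log|\mathbb F|)$ such that, given a public valid word, the expected cost at every time $t\ge m+n_0$ is at least $1-\varepsilon/4$. Set $T=\lceil4(m+n_0)/\varepsilon\rceil$, which is polynomial in $|\Phi|$. By (5),

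$$V_0^*(b_0)\ge(1-\varepsilon/2)(1-\varepsilon/4)^2\,T\ge(1-\varepsilon)T.\qquad∎$$

### A.7 Proof of Theorem 5

We follow the approach of Golowich et al. [2022]. Take a 3-CNF formula with $k^2$ variables and $r=\mathrm{poly}(k)$ clauses. Split the variables into $k$ groups of size $k$. Let $A=\{0,1\}^k$ and $\gamma=1$.

The states are pairs $(t,j)$, with $0\le t\le k$ and $j$ a clause, together with an absorbing state of cost zero. The initial state is $(0,j)$ for a uniformly random $j$. At $(t,j)$ with $t<k$, the action assigns the variables of group $t+1$. The process moves to the absorbing state if this satisfies clause $j$, and to $(t+1,j)$ otherwise. The states $(k,j)$ are absorbing with cost $1$, and all other costs are zero.

Fix a rational $\kappa'\in[\kappa,1)$. The sensor reveals the state with probability $\kappa'$ and otherwise returns a blank, so it is $\kappa$-observable. Set $T=k+\lceil r(1-\kappa')^{-k}\rceil$.

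If the formula is satisfiable, playing a satisfying assignment has value zero. Suppose it is unsatisfiable. With probability $(1-\kappa')^k$, independently of the clause, the first $k$ observations are blank. On this event, any policy plays a fixed assignment, which violates at least one clause. Its expected cost is therefore at least

$$(T-k)(1-\kappa')^k/r\ge1.$$

Since $\rho$ dominates the expectation, $V_0^*(b_0)\ge1$.

The instance has size $N=2^{O(k)}$. An algorithm running in time $N^{o(\log N)}$ would thus decide satisfiability in time $2^{o(k^2)}$, contradicting ETH. ∎
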